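\documentclass[12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage{booktabs}
\usepackage{float}
\usepackage[margin=2.9cm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Vlow}{V^{\downarrow}}
\newcommand{\Vup}{V^{\uparrow}}
\newcommand{\Ulow}{U^{\downarrow}}
\newcommand{\Uup}{U^{\uparrow}}
\newcommand{\rhop}{\widehat\rho}
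\newcommand{\bhat}{\widehat b}
\newcommand{\BON}{\operatorname{BON}}
\newcommand{\sR}{\mathsf R}
\newcommand{\ind}{\mathbf 1}

\title[Tight lower-order CVaR-UCBVI regret]{Budget Overfitting and Tight
Lower-Order Regret for CVaR-UCBVI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In episodic tabular reinforcement learning with a CVaR objective,
\citet{chen2026} bounds the regret of Bernstein CVaR-UCBVI by
$\widetilde O(\sqrt{SAK/\tau}+(SAHK^{1/4}+S^2AH)/\tau)$. We determine how far
the lower-order terms can be reduced. If the horizon is at least logarithmic
in $SA$, the worst-case regret of this exact-budget algorithm is
$\widetilde\Theta(\min\{K,\sqrt{SAK/\tau}+SA(S+H)/\tau\})$ for all $K$ and
$\tau$. The main step is an example in which the selected budget overfits.
The value estimates are discontinuous in the budget, and with suitable atomic
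rewards a single budget can make every previously observed path look free of
shortfall. Regret then stays linear for about $S^2A/\tau$ episodes. The same
example shows that the exponent $2$ of $S$ cannot be lowered, even at the
price of an arbitrary dependence on $A$, $H$ and $\tau$.
\end{abstract}

\maketitle

\section{Introduction}

The conditional value-at-risk (CVaR) at level $\tau$ is the mean of the worst
$\tau$-fraction of outcomes. For tabular Markov decision processes (MDPs)
with $S$ states, $A$ actions, horizon $H$ and returns in $[0,1]$,
\citet{wang2023} propose the algorithm CVaR-UCBVI and show that every learner
has regret $\Omega(\sqrt{SAK/\tau})$ over $K$ episodes. \citet{chen2026}
proves that the Bernstein version of the algorithm attains this leading term
for all return laws. That bound has the additional terms $SAHK^{1/4}/\tau$
and $S^2AH/\tau$, which dominate when $\tau$ is small or $S$ is large. It
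leaves open whether they reflect the algorithm or only its analysis.

The quadratic dependence on $S$ comes from the correction term
\[
  (\widehat P_k-P)(\cdot\mid s,a)^\top
  \E_r\bigl[(V^*_{h+1}-\Vlow_{h+1,k})(\cdot,b-r)\bigr].
\]
The analysis bounds it as if the estimate $\Vlow$ could align with the
sampling error in all $S$ coordinates. For short horizons this looks
wasteful, since the only addition to risk-neutral value iteration is a scalar
budget $b$, and $V^*$ is Lipschitz in $b$. We show that the alignment does
occur. The estimate $\Vlow$ is not Lipschitz in $b$, and maximizing over $b$
can fit the entire support of the empirical model.

\paragraph{Contribution.}
We construct an MDP of logarithmic horizon on which the algorithm has
constant regret per episode for $\widetilde\Omega(S^2A/\tau)$ episodes
(Proposition~\ref{prop:overfit}). A second, simpler MDP forces regret
$\widetilde\Omega(SAH/\tau)$. We also sharpen the upper bound for the
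unmodified algorithm: the $K^{1/4}$ term disappears, and $S^2AH$ becomes
$S^2A+SAH$. The bounds match up to logarithmic factors
(Theorem~\ref{thm:main}). With bounded horizons, the first construction
already excludes every exponent of $S$ below $2$
(Corollary~\ref{cor:exponent}). The lower bounds on the additive terms
concern this algorithm and are not minimax lower bounds.

\begin{table}[H]
  \caption{Terms added to $\sqrt{SAK/\tau}$ in the worst-case regret of
  Bernstein CVaR-UCBVI, without logarithms or the cap at $K$.}
  \centering
  \begin{tabular}{@{}lll@{}}
    \toprule
    Result & Type & Additive term \\
    \midrule
    \citet[Theorem~4.2]{chen2026} & upper bound
      & $(SAHK^{1/4}+S^2AH)/\tau$ \\
    Theorem~\ref{thm:main}(a) & upper bound & $(S^2A+SAH)/\tau$ \\
    Theorem~\ref{thm:main}(b) & lower bound & $(S^2A+SAH)/\tau$ \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Related work}

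\citet{bastani2022} prove the first regret bounds for static CVaR.
\citet{wang2023} combine UCBVI~\citep{azar2017} with the two-sided estimates
of \citet{zanette2019}. \citet{chen2026} introduces the selected-budget
self-bound, which our upper bound uses. \citet{chen2026b} shows that the
minimax regret can exceed $\sqrt{SAK/\tau}$ by a slowly growing factor. That
paper enters a hard instance with probability $\tau$, and we use the same
device.

For the mean return, \citet{zhang2021} obtain
$\widetilde O(\sqrt{SAK}+S^2A)$, and \citet{zhang2024} remove all lower-order
terms in the model with stage-dependent transitions.
\citet{simchowitz2019} and \citet{dann2021} give gap-dependent lower bounds
for optimistic algorithms. In its discussion of burn-in costs, the monograph
\citep[Section~5.4.3]{monograph} notes the absence of algorithm-specific
lower bounds for UCBVI. We know of no earlier lower bound on the additive
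terms of CVaR-UCBVI. The idea of letting an empirical optimizer choose a
point that encodes its sample is familiar from learning theory; see, for
example, \citet{feldman2016}. In our example the algorithm's own bonus
supplies the rich function class.

\section{Problem setting and algorithm}

\subsection{Model and objective}

We use the model of \citet{chen2026}, with $S,A\ge2$ and $\tau\in(0,1]$. Each
episode starts at $s_1$ and has $H$ stages. Action $a$ at state $s$ produces
a reward $r\sim R(s,a)$ and, independently, a successor
$s'\sim P(\cdot\mid s,a)$. The learner knows $R$ but not $P$. Rewards are
nonnegative, and the return $X$ of every policy lies in $[0,1]$. The
objective is
\[
  \cvar_\tau(X)=\max_{b\in[0,1]}\bigl\{b-\tau^{-1}\E(b-X)^+\bigr\},
\]
and $\cvar^*_\tau$ is its supremum over history-dependent policies. The
definition immediately gives two facts. If an event $B$ has probability
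$\tau$, then $\cvar_\tau(X)\le\E[X\mid B]$. If $X\in\{0,1\}$ and
$\Pr(X=0)=p\le\tau$, then $\cvar_\tau(X)=1-p/\tau$.

An augmented policy $\rho$ acts on the state and a budget, which is updated
by $b_{h+1}=b_h-r_h$. All budgets below are at most $1$. Let $V_h^\rho(s,b)$
be the expected shortfall $\E\,b_{H+1}^+$ from $(s_h,b_h)=(s,b)$, and let
$V_h^*=\inf_\rho V_h^\rho$. The function $V^*_h$ is $1$-Lipschitz in $b$. It
satisfies the Bellman equation, and
$\cvar_\tau^*=\max_{b\in[0,1]}\{b-V_1^*(s_1,b)/\tau\}$
\citep[Theorem~5.1]{wang2023}. If $\Delta_k$ denotes $\cvar_\tau^*$ minus the
CVaR of the policy used in episode $k$, then
$\Reg(K)=\sum_{k\le K}\Delta_k$.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute
constants that may change from line to line.

\subsection{Bernstein CVaR-UCBVI}

Fix $\delta\in(0,1)$ and put $\ell=\log(HSAK/\delta)>1$. The \emph{count} of
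$(s,a)$ in episode $k$ is its number of visits in earlier episodes, over all
stages. Let $N=N_k(s,a)$ be the maximum of the count and $1$. Let
$\widehat P=\widehat P_k(\cdot\mid s,a)$ be the vector of transition counts
divided by $N$. For a given $(s,b,a)$, write
$\sR f(s')=\E_{r\sim R(s,a)}f(s',b-r)$. We usually omit the subscript $k$.

Starting from $\Vlow_{H+1}=\Vup_{H+1}=b^+$, and writing
$G_h=\Vup_h-\Vlow_h$, the algorithm computes
\begin{align*}
  \BON_h(s,b,a)&=\sqrt{\frac{2\ell\Var_{\widehat P}(\sR\Vlow_{h+1})}{N}}
   +\sqrt{\frac{2\ell\,\widehat P\sR(G_{h+1}^2)}{N}}+\frac\ell N,\\
  \Ulow_h(s,b,a)&=\widehat P\sR\Vlow_{h+1}-\BON_h(s,b,a),\\
  \Uup_h(s,b,a)&=\widehat P\sR\Vup_{h+1}+\BON_h(s,b,a).
\end{align*}
We call $\Ulow_h(s,b,a)$ the \emph{index} of $a$. An unvisited action has
index $-\ell$. The selected action $a=\rhop_h(s,b)$ minimizes the index, with
any fixed rule for ties, and for this action
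\[
  \Vlow_h(s,b)=\max\{\Ulow_h(s,b,a),0\},\qquad
  \Vup_h(s,b)=\min\{\Uup_h(s,b,a),1\}.
\]
By induction, $0\le\Vlow_h\le\Vup_h\le1$. Episode $k$ runs $\rhop_k$ from a
budget $\bhat_k\in[0,1]$ that maximizes
\[
  \widehat f_k(b)=b-\tau^{-1}\Vlow_{1,k}(s_1,b).
\]
\citet{chen2026} assumes that a maximizer exists. To define the algorithm on
every MDP, we allow any measurable choice within $1/K$ of the supremum when
the supremum is not attained.

\subsection{Auxiliary facts}

The upper bound imports one result about the algorithm. The lower bounds do
not use it.

\begin{proposition}[{Pessimism; \citep[Theorem~G.7]{wang2023},
\citep[Proposition~2.1]{chen2026}}]
\label{prop:published}
With probability at least $1-\delta$, the inequality
$\Vlow_{h,k}(s,b)\le V_h^*(s,b)$ holds for all $h,k,s,b$.
\end{proposition}

The lower bounds use the following properties of the recursion. A \emph{sink}
is a state at which every action pays $0$ and returns to that state.

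\begin{lemma}[Deterministic properties]
\label{lem:basic}
Suppose $\ell\ge5$.
\begin{enumerate}
\item[(a)] We have $\Vlow_h(s,b)=0$ in each of the following cases, where
$h\le H$: some action has $\sR\Vlow_{h+1}=0$ at all its observed successors;
some action has count at most $\ell$; or $b\le0$.
\item[(b)] An action with deterministic reward $r$, deterministic successor
$s'$ and count $m\ge1$ has index
\begin{equation}
  \Vlow_{h+1}(s',b-r)-\sqrt{2\ell/m}\;G_{h+1}(s',b-r)-\ell/m.
  \label{eq:index}
\end{equation}
If it is selected and $m\ge2$, then every action at that state with the same
reward and successor has count at least $m$.
\item[(c)] If all counts at a sink $s$ are at least $m\ge8H^2\ell$, then
$G_h(s,b)\le6H\ell/m$ and $\Vlow_h(s,b)\ge b-6H\ell/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first two cases of (a), the action has a nonpositive index. The third
case follows from the first by induction. In (b) the empirical variance
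vanishes, which gives \eqref{eq:index}. This expression is strictly
increasing in $m$, and for $m\ge2$ it is at least
$-\sqrt\ell-\ell/2>-\ell$. In (c) we have $\Vup_h\ge b^+$ by induction, and
$G_h\le(1+1/H)G_{h+1}+2\ell/m$.
\end{proof}

\section{An overfitting budget}
\label{sec:overfit}

The upper estimate $\Vup$ follows the action that minimizes the lower index.
It therefore jumps at a budget where two actions with different counts
exchange order. The second term of the bonus passes this jump to $\Vlow$ one
stage earlier. We use reward atoms to place the jumps, and very small rewards
to write the path of an episode into its budget. For each sparse set of
transitions, some initial budget then makes all paths through that set look
free of shortfall. The observed transitions form such a set. A fresh path
almost never lies in it, so the algorithm does not collect the samples that
would correct its estimate.

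\subsection{The instance}

Fix an integer $J\ge1$ and set
\begin{equation}
  n=\Bigl\lfloor\frac S{4J}\Bigr\rfloor,\qquad
  T=\Bigl\lfloor\tfrac18(An^2)^{J/(J+1)}\Bigr\rfloor.
  \label{eq:nT}
\end{equation}
For a sufficiently large absolute constant $C_0$, we assume in this section
that
\begin{equation}
  H\ge2J+3,\qquad S\ge C_0H\ell,\qquad T\ge A.
  \label{eq:regime}
\end{equation}
In particular $\ell\ge5$. Define target counts $N_1=\lceil4\ell\rceil$ and
$N_2=\dots=N_A=8N_1$, and put
\begin{gather*}
  \gamma_a=\frac\ell{N_a},\qquad
  \bar N=\Bigl\lfloor\frac{\sum_aN_a}{A-1}\Bigr\rfloor,\qquad
  \beta=\sqrt{\frac{2\ell}{\bar N}},\qquad
  \gamma=\frac\ell{\bar N},\\
  \lambda=2\beta\gamma_1,\qquad
  \epsilon=\frac\ell{20N_2^2},\qquad
  q=\lambda-2\beta\gamma_2-\gamma-10\epsilon.
\end{gather*}
Since $5/21\le\gamma_1\le1/4$ and $8N_1\le\bar N\le9N_1$, we have
\begin{equation}
  0.23\le\beta\le0.25,\quad \gamma\ge0.026,\quad
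  c/\ell\le\epsilon\le10^{-5},\quad 0.065\le q<\lambda\le0.125.
  \label{eq:numbers}
\end{equation}

A \emph{path} is an element $\omega$ of $\Omega=\{0,\dots,n-1\}^{2J}$. A
\emph{pattern} is a tuple $(E_1,\dots,E_J)$ of subsets of
$\{0,\dots,n-1\}^2$, each of size at most $T/A$. A path \emph{matches} the
pattern if $(\omega_{2j-1},\omega_{2j})\in E_j$ for every $j$. Number the
patterns $1,\dots,I$ and define
\begin{gather*}
  \eta=\frac\epsilon{4I|\Omega|},\qquad
  \chi(\omega)=\eta\sum_{j=1}^{2J}\omega_jn^{j-1},\qquad
  b^{(i)}=1-2i|\Omega|\eta,\\
  \cZ=\{b^{(i)}-\chi(\omega):1\le i\le I,\
  \omega\text{ matches pattern }i\},\qquad
  \zeta=\frac{\eta}{32|\cZ|}.
\end{gather*}
The set $\cZ$ is nonempty, $b^{(i)}\ge1-\epsilon/2$, and
$0\le\chi\le\epsilon/4$. Call a budget \emph{marked} if its distance from
$\cZ$ is less than $\eta/4$.

The codes $\chi(\omega)$ are the distinct numbers
$0,\eta,\dots,(|\Omega|-1)\eta$. Points of $\cZ$ that come from different
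patterns are at least $(|\Omega|+1)\eta$ apart. So, for a fixed $b$, the
marked budgets of the form $b-\chi(\omega)$ are close to distinct points of
$\cZ$ from a single pattern. There are at most $(T/A)^J$ such points. Hence,
for uniform $\omega$ and every $b$,
\begin{equation}
  \Pr\bigl(b-\chi(\omega)\text{ is marked}\bigr)
  \le\Bigl(\frac T{An^2}\Bigr)^J\le\frac1{8T}.
  \label{eq:rare}
\end{equation}

The MDP has the following parts. Rewards that are not specified are zero.
\begin{itemize}
\item \emph{Root.} At $s_1$, the \emph{safe} action $1$ pays $31/32$ and
leads to a sink $\bot$. Every other action leads with probability $\tau$ to a
uniform state of layer $1$, and otherwise to a goal state. At the goal, every
action pays $1$ and leads to $\bot$.
\item \emph{Layers.} For $j\le2J$, layer $j$ has states labeled
$0,\dots,n-1$. At state $u$ of layer $j$, every action pays $\eta un^{j-1}$.
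For $j<2J$ it leads to a uniform state of layer $j+1$. From layer $2J$, a
deterministic chain of $H-2J-3$ states leads to the \emph{gate} $g$, which is
thus reached at stage $H-1$.
\item \emph{Gate.} At $g$, the \emph{quitting} action $1$ pays $1-q$ and
leads to $\bot$. The other $A-1$ actions, called \emph{entering}, lead to a
state $x$.
\item \emph{Last state.} At $x$, every action $a$ leads to $\bot$. With
probability $1/2$ it pays $1-2(\lambda+\gamma_a)-2\zeta\ind\{a=1\}$.
Otherwise it pays $Z$ if $a=1$, and $Z\pm\eta/4$ with a fair sign if
$a\ge2$, where $Z$ is uniform on $\cZ$.
\end{itemize}
This uses at most $S/2+H\le S$ states, and we add unreachable sinks to reach
$S$. All rewards are nonnegative. Returns are at most $1$, because
$\chi<|\Omega|\eta$ and every reward at $g$ or $x$ is at most
$1-|\Omega|\eta$.

\subsection{The gate}

Let $m_a$ be the count of $(x,a)$. We say that $x$ is \emph{full} if
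$m_a=N_a$ for all $a$. We say that it is \emph{filling} if $m_a\le N_a$ for
all $a$ and it is not full.

\begin{lemma}[Behavior of the gate]
\label{lem:gate}
Let $b\in[1-2\epsilon,1]$ and $N_*=\lceil\ell/\epsilon\rceil$.
\begin{enumerate}
\item[(a)] Suppose $x$ is filling. The action selected at $(x,b)$ at stage
$H$ has $m_a<N_a$. The quitting action is selected at $(g,b)$ at stage $H-1$
only if its count is at most $AN_*$.
\item[(b)] Suppose $x$ is full. If $b\in\cZ$, then $\Vlow_{H-1}(g,b)=0$. If
$b$ is unmarked, the quitting action is selected at $(g,b)$ at stage $H-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\sim R(x,a)$, write $\E(b-r)^+=\lambda+\gamma_a+d_a(b)$. The low atom
contributes $(b-1)/2+\zeta\ind\{a=1\}$ to $d_a(b)$. The other atoms lie in
$[1-\epsilon,1]$ and contribute between $0$ and $\epsilon/2$. Thus
$|d_a(b)|\le\epsilon$. Also $d_2=\dots=d_A$, and
\begin{equation}
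  d_2(b)-d_1(b)
  =\frac1{4|\cZ|}\sum_{z\in\cZ}\Bigl(\frac\eta4-|b-z|\Bigr)^+-\zeta
  =\begin{cases}\zeta,&b\in\cZ,\\-\zeta,&b\text{ unmarked}.\end{cases}
  \label{eq:comparison}
\end{equation}
At stage $H$ the first two terms of the bonus vanish. For $m_a\ge1$,
\begin{equation}
  \Ulow_H(x,b,a)=\lambda+d_a(b)+\gamma_a-\frac\ell{m_a},\qquad
  \Uup_H(x,b,a)=\Ulow_H(x,b,a)+\frac{2\ell}{m_a}.
  \label{eq:last}
\end{equation}

(a) An action with $m_a=N_a$ has index at least $\lambda-\epsilon$. An action
with $m_a<N_a$ has index at most $\lambda-19\epsilon$, since
$\ell/(N_a-1)-\ell/N_a\ge20\epsilon$. This proves the first claim, and it
shows that $\Vlow_H(x,b)\le\lambda-19\epsilon$. By \eqref{eq:last}, either
$\Vlow_H(x,b)=0$ or $G_H(x,b)\ge2\gamma_2$.

The counts of the entering actions sum to $\sum_am_a$, so one of them is at
most $\bar N$. By \eqref{eq:index}, that action has index at most
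\[
  \max\{0,\lambda-19\epsilon-2\beta\gamma_2-\gamma\}=q-9\epsilon.
\]
Suppose the quitting action has count above $AN_*$. Each use of it was
followed by a visit to $\bot$. By Lemma~\ref{lem:basic}(b), as long as some
count at $\bot$ is below $N_*$, each such visit increases a count that is
below $N_*$. Hence all counts at $\bot$ are now at least $N_*$. The budget
after quitting is $b'=b-1+q\ge q-2\epsilon$. Therefore
$\Vlow_H(\bot,b')\ge q-3\epsilon$ and $G_H(\bot,b')\le2\epsilon$. By
\eqref{eq:index}, the quitting action has index at least $q-6\epsilon$, so it
is not selected.

(b) The least count of an entering action is at most $\bar N$. If it were
smaller, Lemma~\ref{lem:basic}(b) would show that no entering count has
passed $\bar N$, because $g$ is visited at most once per episode. The counts
would then sum to less than $(A-1)\bar N\le\sum_aN_a$, a contradiction. So
the least entering index is
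\[
  \Vlow_H(x,b)-\beta G_H(x,b)-\gamma.
\]
No clipping occurs in \eqref{eq:last}, since $\lambda-\epsilon>0$ and
$\lambda+\epsilon+2\gamma_1<1$.

If $b\in\cZ$, then \eqref{eq:comparison} shows that action $1$ is selected at
$x$. Thus $G_H(x,b)=2\gamma_1$, and the least entering index is at most
$\epsilon-\gamma<0$. If $b$ is unmarked, an action $a\ge2$ is selected at
$x$. Thus $G_H(x,b)=2\gamma_2$, and every entering index is at least
$q+9\epsilon$. The quitting index is at most $\Vlow_H(\bot,b')\le b'\le q$.
\end{proof}

\begin{example}[The size of the jump]
Let $A=2$ and let $\ell$ be an integer. When $x$ is full, its two actions
have confidence intervals of widths $1/2$ and $1/16$. Both lower endpoints
are near $0.118$. The entering index is about $-0.028$ at a point of $\cZ$
and about $0.075$ at distance $\eta/4$ from it. The true shortfall values at
these two budgets differ by at most $\eta/4$.
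\end{example}

\subsection{Regret on the instance}

\begin{proposition}[Overfitting lower bound]
\label{prop:overfit}
Under \eqref{eq:regime}, with probability at least $5/8$, the regret on this
MDP satisfies
\[
  \Reg(K)\ge\frac{K_0-CAH\ell}{32},\qquad\text{where }
  K_0=\min\Bigl\{K,\Bigl\lfloor\frac T{8\tau}\Bigr\rfloor\Bigr\}.
\]
\end{proposition}

\begin{proof}
The claim is trivial unless $K\ge CAH\ell$. By \eqref{eq:numbers}, we may
therefore assume that $1/K\le\epsilon/2$.

Call an episode \emph{active} if it enters layer $1$. Its path $\omega$ is
uniform on $\Omega$, whatever the past and the selected budget, and it
reaches $g$ with budget $\bhat_k-\chi(\omega)$. Let
$T_0=\sum_aN_a+AN_*+1\le CA\ell^2$. We exclude three events.
\begin{enumerate}
\item More than $T$ of the first $K_0$ episodes are active. By Markov's
inequality this has probability at most $1/8$.
\item One of the first $T$ active episodes reaches $g$ with a marked budget.
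By \eqref{eq:rare} this has probability at most $1/8$.
\item Some state of layer $1$ is visited more than $A\ell$ times in the first
$T_0$ active episodes. Since $n\ge C_0\ell/4$, we have $T_0/n\le A\ell/6$ for
large $C_0$. The Chernoff bound gives probability at most
$n2^{-A\ell}\le n\mathrm e^{-\ell}\le1/8$.
\end{enumerate}
Assume that none of them occurs.

\emph{The selected budget looks almost perfect.} We show by induction that,
at the start of each episode $k\le K_0$, the state $x$ is filling or full,
and
\begin{equation}
  \bhat_k\ge1-\epsilon,\qquad\Vlow_{1,k}(s_1,\bhat_k)\le\epsilon.
  \label{eq:invariant}
\end{equation}
By the induction hypothesis, all earlier budgets at $g$ were in
$[1-2\epsilon,1]$. They were also unmarked. By Lemma~\ref{lem:gate}, no count
at $x$ passed its target while $x$ was filling, and $x$ was not visited once
it was full. So $x$ is filling or full.

For \eqref{eq:invariant}, it suffices to find $b\in[1-\epsilon/2,1]$ such
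that $\Vlow_2(\cdot,b)=0$ on layer $1$. Indeed, Lemma~\ref{lem:basic}(a)
shows that $\Vlow_2(\cdot,b)$ also vanishes at the goal, and then that
$\Vlow_1(s_1,b)=0$. Consequently
$\widehat f_k(\bhat_k)\ge b-1/K\ge1-\epsilon$, which implies
\eqref{eq:invariant}.

Suppose first that $x$ is filling. By Lemma~\ref{lem:gate}(a), fewer than
$T_0$ active episodes have occurred. Every state of layer $1$ therefore has
an action with count at most $\ell$, and $b=1$ works by
Lemma~\ref{lem:basic}(a).

Now suppose that $x$ is full. At each state of layer $2j-1$, choose an action
of least count. Let $E_j$ be the set of transitions from layer $2j-1$ to
layer $2j$ that have been observed under the chosen actions. At most $T$
active episodes have occurred, so $|E_j|\le T/A$. Thus $(E_1,\dots,E_J)$ is a
pattern, say pattern $i$. Start from any state of layer $1$ with budget
$b^{(i)}$, and use the chosen actions in the odd layers. Every sequence of
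observed transitions that reaches $g$ follows a path that matches pattern
$i$. It therefore arrives with a budget in $\cZ$, where $\Vlow_{H-1}=0$ by
Lemma~\ref{lem:gate}(b). Backward induction along these sequences, using
Lemma~\ref{lem:basic}(a), gives $\Vlow_2(\cdot,b^{(i)})=0$ on layer $1$. (At
an unvisited action, the condition in that lemma holds vacuously.) This
proves \eqref{eq:invariant}.

\emph{The safe action is rarely used.} Put $N_\circ=\lceil200H^2\ell\rceil$.
Suppose that the safe action has count at least $200\ell$ and that all counts
at $\bot$ are at least $N_\circ$. Lemma~\ref{lem:basic}(c) gives
$G_2(\bot,\cdot)\le0.006$, so the safe action has index at least
\[
  \tfrac1{32}-\epsilon-1.1\cdot0.006-0.005>\epsilon
\]
at $\bhat_k$. By \eqref{eq:invariant}, it is not selected.

If some count at $\bot$ is below $N_\circ$, a safe episode makes $H-1$ visits
to $\bot$. By Lemma~\ref{lem:basic}(b), all of them use actions with count
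below $N_\circ$. Each action receives at most $N_\circ+H$ such visits in
total. So the number of safe episodes among the first $K_0$ is at most
\[
  200\ell+1+\frac{A(N_\circ+H)}{H-1}\le CAH\ell.
\]

\emph{Every other episode has constant regret.} The mean reward of each
action at $x$ is at most $1-\lambda<1-q$. A policy that does not use the safe
action enters layer $1$ with probability $\tau$, and its mean return on that
event is at most $1-q+\epsilon$. This also bounds its CVaR. Since
$\cvar_\tau^*\ge31/32$, we get $\Delta_k\ge q-\epsilon-1/32\ge1/32$.
\end{proof}

\section{Regret analysis}

Three further estimates are needed. The first shows that the additive term
must grow with $H$, although returns are normalized. The reason is that the
bonus multiplies the width $G$ by a factor larger than $1$ at every stage,
even when the transition is deterministic.

\begin{proposition}[Horizon lower bound]
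\label{prop:horizon}
Let $S\ge5$, $\ell\ge5$, $H\ge8\ell$, $n=\lfloor(S-3)/2\rfloor$ and
$K\ge8n/\tau$. On some MDP,
\[
  \E\Reg(K)\ge\frac1{16}\min\Bigl\{K,\frac{nAH}{\tau\ell}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Keep the goal and the sink $\bot$ of Section~\ref{sec:overfit}, and let all
other rewards be zero. Every action at $s_1$ leads with probability $\tau$ to
a uniform state among $u_1,\dots,u_n$, and otherwise to the goal. At $u_i$,
action $1$ leads to the goal and all other actions lead to a sink $t_i$.
Lemma~\ref{lem:basic}(a) gives $\Vlow_1(s_1,1)=0$, so $\bhat_k=1$ in every
episode. Returns lie in $\{0,1\}$ and vanish with probability at most $\tau$.
Hence $\E\Reg(K)=\tau^{-1}\sum_i\E F_i$, where $F_i$ is the number of
episodes that reach $t_i$.

Suppose that at most $F=AH/(8\ell)$ episodes have reached $t_i$ so far. We
claim that $\Vlow_3(t_i,1)=0$ and $G_3(t_i,1)=1$. By induction
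$\Vup_h(t_i,1)=1$ for all $h$. Some action at $t_i$ has count at most
$H^2/(8\ell)$. If it is unvisited, the claim is immediate. Otherwise put
$\theta=4\ell/H\le1/2$. By \eqref{eq:index}, the widths at $(t_i,1)$ satisfy
$G_h\ge\min\{1,(1+\theta)G_{h+1}+\theta^2/2\}$. Therefore
\[
  G_3\ge\min\Bigl\{1,\frac\theta2\bigl((1+\theta)^{H-2}-1\bigr)\Bigr\}=1,
\]
because $(1+\theta)^{H-2}\ge2^{\theta(H-2)}\ge2^{3\ell}\ge H^2$.

In this situation, suppose that action $1$ at $u_i$ has count $m\ge2$. Its
index is at least $-\sqrt{2\ell/m}-\ell/m$. If action $2$ has a smaller
count, then by the claim it has a smaller index. So, if $F_i\le F$, action
$1$ is used at most $F_i+2$ times. With $M_i$ the number of visits to $u_i$,
this gives $F_i\ge\min\{F,(M_i-2)/2\}$. The variable $M_i$ is binomial with
mean $\mu=\tau K/n\ge8$, so $\Pr(M_i\ge\mu/2)\ge1/2$ by Chebyshev's
inequality. Thus $\E F_i\ge\frac12\min\{F,\mu/8\}$.
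\end{proof}

The second estimate is the usual leading-order bound of
\citet[Corollary~3.2]{wang2023}. Appendix~\ref{app:leading} proves it in the
parameter range that we need.

\begin{proposition}[Leading-order lower bound]
\label{prop:leading}
If $S\ge4$ and $H\ge3$, then $\E\Reg(K)\ge c\min\{K,\sqrt{SAK/\tau}\}$ on
some MDP.
\end{proposition}

The third estimate is proved in Appendix~\ref{app:width}. It concerns
\[
  W_k=V_1^{\rhop_k}(s_1,\bhat_k)-\Vlow_{1,k}(s_1,\bhat_k).
\]

\begin{proposition}[Cumulative width]
\label{prop:width}
On every MDP, with probability at least $1-2\delta$, the conclusion of
Proposition~\ref{prop:published} holds and
\[
  \sum_{k=1}^KW_k\le C\bigl(\ell\sqrt{\tau SAK}+\ell^2SA(S+H)\bigr).
\]
\end{proposition}

\begin{theorem}[Worst-case regret of Bernstein CVaR-UCBVI]
\label{thm:main}
Let $\tau\in(0,1]$, $\delta\in(0,1)$, $K\ge1$ and $S,A\ge2$.
\begin{enumerate}
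\item[(a)] On every MDP, with probability at least $1-2\delta$,
\[
  \Reg(K)\le C\min\biggl\{K,\
  \ell\sqrt{\frac{SAK}\tau}+\ell^2\,\frac{SA(S+H)}\tau\biggr\}.
\]
\item[(b)] If $S\ge8$ and $H\ge2\log(SA)+5$, there is an MDP with finitely
supported rewards on which
\[
  \E\Reg(K)\ge c\min\biggl\{K,\
  \sqrt{\frac{SAK}\tau}+\frac1{\ell^2}\,\frac{SA(S+H)}\tau\biggr\}.
\]
\end{enumerate}
For $\delta\le1/K$, the bound in \textup{(a)} also holds in expectation.
\end{theorem}

\begin{proof}
(a) Pessimism gives
$\cvar_\tau^*\le\sup_b\widehat f_k(b)\le\widehat f_k(\bhat_k)+1/K$. The CVaR
of the selected policy is at least
$\bhat_k-V_1^{\rhop_k}(s_1,\bhat_k)/\tau$. Hence
$\Delta_k\le W_k/\tau+1/K$. Now apply Proposition~\ref{prop:width}. The cap
at $K$ and the statement in expectation follow from $\Delta_k\le1$.

(b) The assumptions imply $\ell\ge5$. Let $\mathcal R$ be the supremum of the
expected regret over MDPs with finitely supported rewards. It suffices to
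bound $\mathcal R$ below by each of the three terms, capped at $K$.
Proposition~\ref{prop:leading} handles the first term, and it also gives
\begin{equation}
  \mathcal R\ge c\min\{K,SA/\tau\}.
  \label{eq:R1}
\end{equation}
Next,
\begin{equation}
  \mathcal R\ge c\min\{K,SAH/(\tau\ell)\}.
  \label{eq:R2}
\end{equation}
This follows from \eqref{eq:R1} if $H<8\ell$ or $K<4S/\tau$, and from
Proposition~\ref{prop:horizon} otherwise.

It remains to show that $\mathcal R\ge c\min\{K,S^2A/(\tau\ell^2)\}$. Let
$C_1\ge C_0$ be a large absolute constant. If $S<C_1H\ell$, use
\eqref{eq:R2}. If $K<SA$, use \eqref{eq:R1}. Otherwise take
$J=\lceil\log(SA)\rceil$, so that $2J+3\le H$ and $J\le2\ell$. In
\eqref{eq:nT} we have $(An^2)^{1/(J+1)}\le\mathrm e^2$, and
$S/J^2\ge C_1$. For large $C_1$ it follows that
\[
  T\ge cS^2A/J^2\ge16SA.
\]
Thus \eqref{eq:regime} holds, and $K_0\ge SA\ge C_1AH\ell$. For large $C_1$,
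Proposition~\ref{prop:overfit} gives
$\mathcal R\ge cK_0\ge c\min\{K,S^2A/(\tau\ell^2)\}$.
\end{proof}

The quadratic dependence on $S$ cannot be traded for a worse dependence on
the other parameters.

\begin{corollary}[Bounded horizons]
\label{cor:exponent}
Fix $\tau\in(0,1]$, $\delta\in(0,1/2)$ and an integer $J\ge2$, and let $A=2$
and $H=2J+3$. For all large $S$ there are a number of episodes
$K=\Theta(S^{2J/(J+1)})$ and an MDP on which $\Reg(K)\ge K/64$ with
probability at least $5/8$. Consequently, for no $\alpha<2$ and no function
$\varphi$ does the algorithm satisfy
\[
  \Reg(K)\le\varphi(A,H,\tau)\,
  \bigl(\sqrt{SK}+S^\alpha\bigr)\,\ell^{O(1)}
\]
with probability $1-\delta$ on every MDP.
\end{corollary}

\begin{proof}
Take $K=\lfloor T/(8\tau)\rfloor$ in Proposition~\ref{prop:overfit}. Then
$\ell=O(\log S)$, so \eqref{eq:regime} holds for large $S$, and
$AH\ell=o(K)$. For the last claim, choose $J\ge2$ with $2J/(J+1)>\alpha$.
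Both $\sqrt{SK}$ and $S^\alpha$ are then smaller than $K$ by a power of $S$.
\end{proof}

\section{Discussion}

Up to logarithms, Theorem~\ref{thm:main} describes three phases. The
worst-case regret is linear until $K\approx SA(S+H)/\tau$. It then stays at
that level until
\[
  K\approx\frac{SA(S+H)^2}\tau,
\]
after which the leading term dominates. This threshold replaces the
sufficient conditions $K\gtrsim S^2A^2H^4/\tau^2$ and
$K\gtrsim S^3AH^2/\tau$ of \citet{chen2026}. No further analysis of the same
algorithm can lower it by more than logarithmic factors.

Other algorithms can do better. For $\tau=1$ and bounded $H$, the method of
\citet{zhang2024} has regret $\widetilde O(\sqrt{SAK})$ for all $K$.
Corollary~\ref{cor:exponent} applies in that case too, so Bernstein
CVaR-UCBVI is polynomially suboptimal there.

Two questions remain open. The instance of Section~\ref{sec:overfit} uses
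budgets at an exponentially fine scale. These are available in the
exact-budget setting of \citet[Theorem~4.2]{chen2026}, but our argument does
not show that $S^2A/\tau$ is necessary on a budget grid of polynomial size.
Also, when $H$ is smaller than logarithmic in $SA$, a gap remains between
Proposition~\ref{prop:overfit} and the upper bound.

\appendix

\section{Proof of the cumulative width bound}
\label{app:width}

As in \citet{zanette2019} and \citet{zhang2021}, we control second moments of
the estimation errors. Stopping each episode when its inverse counts become
large makes the costs in $S$ and $H$ additive.

\subsection{Confidence event}

Let $\cF_k$ be the history before episode $k$, and put
\[
  X_k=\min\Bigl\{1,\sum_{h=1}^H\frac1{N_k(s_{h,k},a_{h,k})}\Bigr\},
  \qquad\mu_k=\E[X_k\mid\cF_k].
\]
Split the sum by state--action pair. A pair contributes at most $1$ in the
first episode that visits it. Afterwards, $v$ visits at count $m$ contribute
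at most $\min\{1,v/m\}\le2\log((m+v)/m)$. Hence
$\sum_kX_k\le SA(1+2\log(HK))$. Since
$\E[\mathrm e^{-X_k}\mid\cF_k]\le\mathrm e^{-\mu_k/2}$, Markov's inequality
gives, with probability at least $1-\delta/2$,
\begin{equation}
  \sum_k\mu_k\le2\sum_kX_k+2\log(2/\delta)\le CSA\ell.
  \label{eq:counts}
\end{equation}

Write $P=P(\cdot\mid s,a)$ and $\alpha=\ell/N_k(s,a)$. With probability at
least $1-\delta/2$, for all $k,h,b,s'$ and all visited $(s,a)$,
\begin{align}
  |\widehat P(s')-P(s')|&\le C\bigl(\sqrt{\alpha P(s')}+\alpha\bigr),
  \label{eq:coordinate}\\
  |(\widehat P-P)\sR V^*_{h+1}|
  &\le C\Bigl(\sqrt{\alpha\Var_P(\sR V^*_{h+1})}+\alpha\Bigr).
  \label{eq:fixed}
\end{align}
To see this, apply Bernstein's inequality to the first $m\le HK$ transitions
from each pair, with $b$ on a grid of mesh $1/(HK)$ in $[0,1]$, and take a
union bound. The Lipschitz property extends \eqref{eq:fixed} to all
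$b\in[0,1]$, and $V^*$ vanishes for $b\le0$.

For every $f$ from states to $[0,1]$, \eqref{eq:coordinate} implies
\begin{equation}
  |(\widehat P-P)f|\le C\bigl(\sqrt{S\alpha\Var_Pf}+S\alpha\bigr),\qquad
  \widehat Pf\le C(Pf+S\alpha).
  \label{eq:uniform}
\end{equation}
The first bound follows by centering $f$ and applying Cauchy--Schwarz. From
now on we assume these inequalities and pessimism. Together they have
probability at least $1-2\delta$.

\subsection{A stopped second-moment bound}

Fix $k$ and condition on $\cF_k$. Expectations now refer to a rollout of
$\rhop_k$ from $(s_1,\bhat_k)$, and value functions are evaluated along this
rollout. Let $\E_h$ and $\Var_h$ be conditional on the rollout up to the
choice of $a_h$. Let $\widehat\E_h$ use $\widehat P$ in place of $P$. Note
that $\Var_P(\sR f)\le\Var_hf$. Put $\alpha_h=\ell/N_k(s_h,a_h)$ and define
the stopping time
\[
  \sigma=\min\Bigl\{h\le H:(S+H)\sum_{t\le h}\alpha_t>1\Bigr\},
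\]
with $\sigma=H+1$ if the set is empty. For $h<\sigma$ we have $\alpha_h<1$,
so the pair $(s_h,a_h)$ has been visited. Set
\[
  w=\E\sum_{h<\sigma}\alpha_h,\qquad\Xi=\Pr(\sigma\le H)+(S+H)w.
\]
We have $\sum_{h<\sigma}\alpha_h\le\ell X_k$, and
$X_k\ge1/((S+H)\ell)$ when $\sigma\le H$. Therefore
\begin{equation}
  w\le\ell\mu_k,\qquad\Xi\le2(S+H)\ell\mu_k.
  \label{eq:w-Xi}
\end{equation}

\begin{lemma}[Stopped second moments]
\label{lem:stable}
Let $f_h\in[0,1]$ be adapted, with $f_{H+1}=0$. Suppose that, for a constant
$B$ and all $h<\sigma$,
\[
  f_h\le\E_hf_{h+1}
  +B\Bigl(\sqrt{S\alpha_h\Var_hf_{h+1}}+S\alpha_h+\sqrt{\alpha_h}\Bigr).
\]
Then, for every $t\le H+1$,
\[
  \E f_{t\wedge\sigma}^2+\frac12\E\sum_{t\le h<\sigma}\Var_hf_{h+1}
  \le\mathrm e^{4B^2}\,\Xi.
\]
\end{lemma}

\begin{proof}
Put $\kappa_h=B^2(3S\alpha_h+1/H)$. For $h<\sigma$, Cauchy--Schwarz gives
\begin{align*}
  f_h^2&\le(1+\kappa_h)\bigl[(\E_hf_{h+1})^2+\tfrac12\Var_hf_{h+1}
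  +(S+H)\alpha_h\bigr]\\
  &=(1+\kappa_h)\bigl[\E_hf_{h+1}^2-\tfrac12\Var_hf_{h+1}
  +(S+H)\alpha_h\bigr].
\end{align*}
The product $\Pi_h=\prod_{j<h}(1+\kappa_j)$ is known at stage $h-1$, and it
lies in $[1,\mathrm e^{4B^2}]$ for $h\le\sigma$. Multiply the display by
$\Pi_h$, sum over $t\le h<\sigma$, and take expectations. The terms
$\Pi_hf_h^2$ telescope, and $f_\sigma^2\le\ind\{\sigma\le H\}$.
\end{proof}

\subsection{The width of one episode}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $D_h=V_h^*-\Vlow_h$, which lies in $[0,1]$ by pessimism. Define
\[
  e_h=(\E_h-\widehat\E_h)(V^*_{h+1}-D_{h+1})+\BON_h.
\]
The recursion gives $\Vlow_h\ge\E_h\Vlow_{h+1}-e_h$, and the Bellman equation
gives $V_h^*\le\E_hV_{h+1}^*$. Hence
\[
  D_h\le\E_hD_{h+1}+e_h,\qquad G_h\le\widehat\E_hG_{h+1}+2\BON_h.
\]
For $h<\sigma$ we have $\BON_h\le4\sqrt{\alpha_h}$. By \eqref{eq:fixed} and
\eqref{eq:uniform}, Lemma~\ref{lem:stable} therefore applies to both $D$ and
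$G$ with an absolute constant $B$. It yields
\begin{equation}
  \E\sum_{h<\sigma}\Var_hD_{h+1}\le C\Xi,\qquad
  \E\sum_{h<\sigma}\E_hG_{h+1}^2
  \le\sum_{h=1}^H\E G_{(h+1)\wedge\sigma}^2\le CH\Xi.
  \label{eq:moments}
\end{equation}

We now bound $e_h$ more precisely. Apply the second inequality of
\eqref{eq:uniform} to $(\sR\Vlow_{h+1}-P\sR\Vlow_{h+1})^2$ and to
$\sR(G_{h+1}^2)$. This bounds the two empirical moments in the bonus by
\[
  C(\Var_hV^*_{h+1}+\Var_hD_{h+1}+S\alpha_h)
  \quad\text{and}\quad C(\E_hG_{h+1}^2+S\alpha_h).
\]
With \eqref{eq:fixed} and the first inequality of \eqref{eq:uniform}, we
obtain, for $h<\sigma$,
\[
  e_h\le C\Bigl(\sqrt{\alpha_h\Var_hV^*_{h+1}}
  +\sqrt{S\alpha_h\Var_hD_{h+1}}
  +\sqrt{\alpha_h\E_hG_{h+1}^2}+S\alpha_h\Bigr).
\]
Let $\mathcal V=\E\sum_{h\le H}\Var_hV^*_{h+1}$. Unroll
$V_h^{\rhop_k}-\Vlow_h$ until $\sigma$, and use Cauchy--Schwarz and
\eqref{eq:moments}. Since $(S+H)w\le\Xi$,
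\begin{align*}
  W_k&\le\Pr(\sigma\le H)+\E\sum_{h<\sigma}e_h\\
  &\le C\bigl(\sqrt{w\mathcal V}+\sqrt{Sw\Xi}+\sqrt{Hw\Xi}+\Xi\bigr)
  \le C\bigl(\sqrt{w\mathcal V}+\Xi\bigr).
\end{align*}

It remains to bound $\mathcal V$. Since $0\le V_h^*\le\E_hV_{h+1}^*$, we have
$\Var_hV^*_{h+1}\le\E_h[(V^*_{h+1})^2]-(V_h^*)^2$. Summing over $h$ gives
\[
  \mathcal V\le\E\bigl[(b_{H+1}^+)^2\bigr]\le V_1^{\rhop_k}(s_1,\bhat_k)
  =\Vlow_1(s_1,\bhat_k)+W_k\le2\tau+W_k.
\]
The last step is the self-bound of \citet[Lemma~3.1]{chen2026}: it follows
from $\widehat f_k(\bhat_k)\ge\widehat f_k(0)-1/K=-1/K$. Solving for $W_k$
and using \eqref{eq:w-Xi}, we find
\[
  W_k\le C\bigl(\sqrt{\tau w}+\Xi\bigr)
  \le C\bigl(\sqrt{\tau\ell\mu_k}+(S+H)\ell\mu_k\bigr).
\]
Sum over $k$, and apply Cauchy--Schwarz and \eqref{eq:counts}.
\end{proof}

\section{Proof of the leading-order lower bound}
\label{app:leading}

\begin{proof}[Proof of Proposition~\ref{prop:leading}]
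We follow the bandit argument of \citet{auer2002}. Use the root, the goal and
the sink $\bot$ of Proposition~\ref{prop:horizon}, now with $n=S-3$. Choose
actions $a_1,\dots,a_n$ independently and uniformly, and set
$\xi=\frac18\min\{1,\sqrt{nA/(\tau K)}\}$. At $u_i$, action $a$ leads to the
goal with probability $\frac12+\xi\ind\{a=a_i\}$, and otherwise to $\bot$.
With $\pi_k(i)=\rhop_{2,k}(u_i,\bhat_k)$, we have
\[
  \Delta_k=\frac\xi n\sum_{i=1}^n\ind\{\pi_k(i)\ne a_i\}.
\]
Fix $i$ and all $a_j$ with $j\ne i$. Let $\mathbb P_a$ be the law of the run
when $a_i=a$, and let $\mathbb P_0$ be its law when no action at $u_i$ is
favored. Let $\nu_a$ be the expected number of visits to $(u_i,a)$ under
$\mathbb P_0$. Then $\sum_a\nu_a=\tau K/n$ and
$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le4\xi^2\nu_a$. By the
inequalities of Pinsker and Jensen,
\[
  \frac1A\sum_a\mathbb P_a(\pi_k(i)=a)
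  \le\frac1A+\sqrt{\frac{2\xi^2\tau K}{nA}}\le\frac34.
\]
The expected regret, averaged over $a_1,\dots,a_n$, is thus at least
$\xi K/4$.
\end{proof}

\end{document}
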